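# Lipschitz Uniqueness of Stationary Points under the Aubin Property and a One-Point Lyapunov Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the canonically perturbed Kuhn–Tucker system of a finite dimensional program with $C^{1,1}$ data and an arbitrary closed convex constraint set. We prove that the Aubin property implies strong regularity when the augmented Lagrangian satisfies a weak Lyapunov inequality for a hyperbolic linear vector field centered at the reference solution. This solution need not be a minimizer. It is assumed isolated only if the inequality involves the value of the Lagrangian. We also prove that, for almost every parameter on any $C^1$ hypersurface, every isolated solution with the Aubin property is strongly regular. No reducibility, definability or directional differentiability is assumed.

## 1. Introduction

Consider an open set $U\subset\mathbb R^k$, mappings $f:U\to\mathbb R$ and $g:U\to\mathbb R^m$, and a nonempty closed convex set $C\subset\mathbb R^m$. The unconstrained case $m=0$ is allowed, and we put $n=k+m$. To each parameter $p=(a,b)$ in $\mathbb R^k\times\mathbb R^m$ corresponds the problem

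$$
(1.1)\qquad \text{minimize } f(x)-\langle a,x\rangle\quad\text{subject to } g(x)+b\in C,\ x\in U,
$$

with first order conditions

$$
(1.2)\qquad Df(x)+Dg(x)^T\lambda=a,\qquad \lambda\in N(C,g(x)+b).
$$

Here $N(C,c)$ is the normal cone to $C$ at $c$, which is empty if $c\notin C$. We write $S(p)$ for the set of solutions $(x,\lambda)$ of (1.2).

There are two ways to say that a solution $w_0\in S(p_0)$ depends on $p$ in a Lipschitzian manner.

- The *Aubin property* holds at $(p_0,w_0)$ if there are neighborhoods $V$ of $p_0$ and $W$ of $w_0$, and a number $\kappa$, such that $\operatorname{dist}(w,S(p'))\le\kappa|p-p'|$ for all $p,p'\in V$ and $w\in S(p)\cap W$.
- The solution is *strongly regular* if $V$ and $W$ can be chosen so that $S(p)\cap W$ is a single point, which is a Lipschitzian function of $p\in V$.

The first property says that solutions can be continued. The second says also that they do not branch.

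Cornet and Laroque [1982] obtained strong regularity for an arbitrary convex set $C$ from the implicit function theorem of Clarke [1976]. Their hypotheses, linear independence and a second order condition, make all generalized Jacobians nonsingular. We keep an arbitrary $C$ and ask what must be added to the Aubin property to exclude branching. Our main result is that one inequality suffices, which compares each perturbed solution with the reference solution only. A second result shows that isolated solutions cannot branch along a hypersurface of parameters. The theorems are stated in Section 2 and proved in Section 3.

We work with the augmented Lagrangian (Rockafellar [1974]), defined for $r>0$ by

$$
(1.3)\qquad \ell_r(x,y)=f(x)+\frac r2\operatorname{dist}\Big(g(x)+\frac yr,\,C\Big)^2-\frac{|y|^2}{2r}.
$$

It turns (1.2) into a gradient equation. The main tool is a comparison between the largest and the smallest critical value of its linear perturbations. We slide the graph of one of these two functions against the other along a linear flow, and show that they must coincide. The argument is in the spirit of the comparison principles of Crandall and Lions [1983] and of the sliding method of Berestycki and Nirenberg [1991].

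We now relate this to earlier work. For monotone mappings the Aubin property implies uniqueness (Kenderov [1975]). The two properties are equivalent for polyhedral sets (Dontchev and Rockafellar [1996]), at local minimizers of second-order cone programs (Chen, Chen, Sun and Zhu [2025]), and for all $C^2$-cone reducible sets (Ma and Sun [2025]). They differ in general, as shown by Kummer's example (Klatte and Kummer [2002]) and by a convex semialgebraic set constructed by Ma and Sun. Gfrerer and Outrata [2026] treat composite problems under conditions related to variational sufficiency.

The closest work is that of Ouyang and Milzarek [2026]. For definable functions they characterize the absence of branching by an Euler characteristic. They also prove, in that class, the conjecture of Drusvyatskiy, Mordukhovich and Nghia [2014] that the two properties agree at local minimizers of prox-regular, subdifferentially continuous functions. Their method counts finitely many branches by a degree. For an arbitrary $C$ we do not know in advance that the nearby sets $S(p)$ are finite, and our proofs do not count their points.

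We do not prove that conjecture in full. Our result on local minimizers, Corollary 2.4, assumes that the reference solution is isolated.

## 2. Statement of the Theorems

The following assumption is in force throughout.

**Assumption (A.1):** The mappings $f$ and $g$ are differentiable, with locally Lipschitzian derivatives. The set $C$ is nonempty, closed and convex.

Let $\bar z=(\bar x,\bar\lambda)$ belong to $S(0)$, and write $z=(x,y)$. A real square matrix is *hyperbolic* if it has no eigenvalue on the imaginary axis.

**Assumption (A.2):** The Aubin property holds at $(0,\bar z)$.

**Assumption (A.3):** There are $r>0$, a real number $\beta$ and an $n\times n$ matrix $M$, with $M+\frac\beta2I$ hyperbolic, such that:

(i) as $z\to\bar z$,
$$
\langle M(z-\bar z),D\ell_r(z)\rangle+\beta\big(\ell_r(z)-\ell_r(\bar z)\big)\ \ge\ -o(|z-\bar z|^2);
$$

(ii) if $\beta\ne0$, then $\bar z$ is an isolated point of $S(0)$.

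The inequality is not strict. The eigenvalues of $M+\frac\beta2I$ may lie on both sides of the imaginary axis, so saddle points of any index are allowed.

**Theorem 2.1:** *Under (A.1), (A.2) and (A.3), the solution $\bar z$ is strongly regular. That is, there are neighborhoods $V$ of $0$ and $W$ of $\bar z$, and mappings $x(\cdot)$, $\lambda(\cdot)$ on $V$, such that:*

*(i) $x(\cdot)$ and $\lambda(\cdot)$ are Lipschitzian;*

*(ii) $x(0)=\bar x$ and $\lambda(0)=\bar\lambda$;*

*(iii) $S(p)\cap W=\{(x(p),\lambda(p))\}$ for every $p$ in $V$.*

The second theorem needs no inequality. "Almost every" refers to $(n-1)$-dimensional Hausdorff measure.

**Theorem 2.2:** *Under (A.1), let $\Sigma$ be a $C^1$ hypersurface of the parameter space $\mathbb R^n$. For almost every $p$ in $\Sigma$, every isolated point $w$ of $S(p)$ such that the Aubin property holds at $(p,w)$ is strongly regular.*

One case of Theorem 2.1 can be written directly in the variables of (1.2).

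**Corollary 2.3:** *Assume (A.1) and (A.2). Suppose that there are $r>0$ and a hyperbolic $k\times k$ matrix $P$ such that*
$$
\langle P(x-\bar x),a\rangle+\langle\lambda-\bar\lambda,b\rangle+r|b|^2\ge0
$$
*for all $(a,b)$ near $0$ and all $(x,\lambda)\in S(a,b)$ near $\bar z$. Then $\bar z$ is strongly regular.*

No isolation is assumed here. For $P=I$ the hypothesis is weaker than monotonicity of $S$, which it tests against the single point $\bar z$. For $m=0$ and $P=\operatorname{diag}(I,-I)$ it is the Minty condition for the zero-sum game with payoff $f$, which need be neither convex nor concave in either variable.

For the minimization problem itself, (A.3)(i) can be derived.

**Corollary 2.4:** *Assume (A.1) and (A.2). Suppose that $\bar x$ is a local minimizer of (1.1) for $p=0$ and that $\bar z$ is isolated in $S(0)$. Then $\bar z$ is strongly regular. Moreover, there is a neighborhood of $\bar x$ in which, for all small $p$, the point $x(p)$ is the only local minimizer of (1.1).*

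**Remark 2.5:** Assumption (A.3) cannot be replaced by the requirement that $\bar z$ be an isolated strict saddle point. Here is an example of Kummer's type. Take $m=0$, $k=2$, and $f=s^2\cos6\theta$ in polar coordinates $(s,\theta)$. Then $f(x_1,0)=x_1^2$ and $f(0,x_2)=-x_2^2$. Off the origin the Hessian is bounded, and its determinant is $-68\cos^26\theta-36\sin^26\theta$. In complex notation,
$$
Df=se^{i\theta}(2\cos6\theta-6i\sin6\theta).
$$
Thus $Df$ is a five-sheeted covering of the punctured plane, and its local inverses have uniformly bounded derivatives. Lifting segments shows that (A.2) holds. Yet $S(p)$ has five points for each $p\neq0$, and they all tend to $0$ with $p$.

## 3. Proofs

We first replace (1.2) by a gradient equation. We then show that it is enough to prove injectivity for one blow-up of this gradient (Lemma 3.6). Injectivity is given by a global comparison theorem (Theorem 3.7), from which both theorems of Section 2 follow.

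Let $\pi$ be the projection on $C$. Recall that $\pi$ is Lipschitzian and that the gradient of $\frac12\operatorname{dist}(\cdot,C)^2$ is $I-\pi$. Moreover, $c=\pi(\mu)$ if and only if $\mu-c\in N(C,c)$.

**Lemma 3.1:** *The gradient $D\ell_r$ is locally Lipschitzian, and*
$$
D\ell_r(x,y)=(a,-b)\iff(x,\,y-rb)\in S(a,b).
$$

**Proof:** Put $\mu=g(x)+y/r$. Then
$$
D_x\ell_r=Df(x)+rDg(x)^T(\mu-\pi(\mu)),\qquad D_y\ell_r=g(x)-\pi(\mu).
$$
So $D_y\ell_r=-b$ means $\pi(\mu)=g(x)+b$, that is, $y-rb\in N(C,g(x)+b)$. In this case $r(\mu-\pi(\mu))=y-rb$, and the lemma follows. ∎

Thus $S$ and $(D\ell_r)^{-1}$ differ by a reflection of the parameter and by the addition of a linear function of it. These operations preserve the Aubin property, isolation and strong regularity.

Let $z_0$ be a point such that $(D\ell_r)^{-1}$ has the Aubin property at $(D\ell_r(z_0),z_0)$. Set
$$
(3.2)\qquad \varphi(z)=\ell_r(z_0+z)-\ell_r(z_0)-\langle D\ell_r(z_0),z\rangle,\qquad F=D\varphi .
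$$
Let $L$ be a Lipschitz constant of $F$ on a ball around $0$. The Aubin property of $F^{-1}$ is equivalent to metric regularity of $F$ (Rockafellar and Wets [1998], Theorem 9.43). Hence there is $\kappa>0$ such that, for all $z$ and $v$ near $0$,
$$
(3.3)\qquad\text{there exists } z' \text{ with } F(z')=v \text{ and } |z'-z|\le\kappa|v-F(z)|.
$$
We call $z'$ a *lift* of $v$ from $z$. Two consequences will be used.

- If $F$ is injective near $0$, then (3.3) shows that its local inverse is defined near $0$ and is $\kappa$-Lipschitzian. This is strong regularity.
- If $0$ is isolated in $F^{-1}(0)$, then for small $z$ the lift of $0$ from $z$ is $0$. Therefore

$$
(3.4)\qquad |z|\le\kappa|F(z)|\quad\text{for } z \text{ near } 0.
$$

We attach to $\varphi$ its *Legendre function* $u(z)=\langle F(z),z\rangle-\varphi(z)$. It satisfies
$$
u(z')-u(z)-\langle z,F(z')-F(z)\rangle=\varphi(z)-\varphi(z')-\langle F(z'),z-z'\rangle,
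$$
and so
$$
(3.5)\qquad\big|u(z')-u(z)-\langle z,F(z')-F(z)\rangle\big|\le\tfrac L2|z'-z|^2 .
$$

Let $\mathcal G(L,\kappa)$ be the class of functions on $\mathbb R^n$ whose gradient is $L$-Lipschitzian and has property (3.3) for all $z$ and $v$ in $\mathbb R^n$. For such functions (3.5) holds everywhere.

A *tangent function* of $\varphi$ is a limit $\psi$, in $C^1$ on compact sets, of functions $\varphi(\delta_i\,\cdot)/\delta_i^2$ with $\delta_i\downarrow0$. Tangent functions exist by Ascoli's theorem, and they satisfy $\psi(0)=0$ and $D\psi(0)=0$. They belong to $\mathcal G(L,\kappa)$. To see this, lift $\delta_iv$ from $\delta_iz$, divide by $\delta_i$, and extract a convergent subsequence.

**Lemma 3.6:** *If some tangent function of $\varphi$ has an injective gradient, then $F$ is injective near $0$.*

**Proof:** Call $(z,z')$ a *pair* if $F(z)=F(z')$, and put $w(z,z')=u(z)-u(z')$. By (3.5), $|w|\le\frac L2|z-z'|^2$.

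Take a pair near $(0,0)$ with $z\ne z'$. For small $t>0$, lift the value $F(z)+t(z-z')/|z-z'|$ from both of its points. Each point moves by at most $\kappa t$. By (3.5), $w$ increases by $t|z-z'|+O(t^2)$. If $w>0$, this move increases $\sqrt w$ at the rate
$$
\frac{|z-z'|}{2\sqrt w}\ge\frac1{\sqrt{2L}} .
$$

Suppose that $F$ is injective on no neighborhood of $0$, and let $\delta>0$ be small. There is a pair $(z_1,z_1')$ with $|z_1|,|z_1'|<\delta/2$ and $w(z_1,z_1')>0$. Indeed, we may take any pair of distinct points in this ball, order it so that $w\ge0$, and apply the move.

Put $\gamma=1/(4\kappa\sqrt L)$. On the compact set of pairs with $|z|,|z'|\le\delta$, maximize
$$
\sqrt{\max(w,0)}-\gamma\big(|z-z_1|+|z'-z_1'|\big).
$$
The maximum is positive, so $w>0$ at a maximizing pair $(z,z')$. If $|z|<\delta$ and $|z'|<\delta$, the move would increase this function, because $2\kappa\gamma<1/\sqrt{2L}$. Hence one of the two points has norm $\delta$. It follows that $\sqrt w\ge\gamma\delta/2$, and so $|z-z'|\ge\gamma\delta/\sqrt{2L}$.

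Apply this with $\delta=\delta_i$, divide by $\delta_i$, and pass to the limit along a subsequence. We obtain two distinct points at which $D\psi$ takes the same value. Since $\psi$ is an arbitrary tangent function, the lemma is proved. ∎

We come to the comparison theorem. It will be applied with subspaces of dimension $0$ and of dimension $n-1$.

**Theorem 3.7:** *Let $\psi\in\mathcal G(L,\kappa)$ and $\Psi=D\psi$. Let $M$ be an $n\times n$ matrix, let $\beta$ be a real number, and put*
$$
G(z)=\langle Mz,\Psi(z)\rangle+\beta\psi(z).
$$
*Suppose that $Z$ and $E$ are linear subspaces of $\mathbb R^n$ such that:*

*(i) $Z=\Psi^{-1}(E)$, and $\Psi$ is injective on $Z$;*

*(ii) $MZ\subset Z$ and $M^TE\subset E$;*

*(iii) $G$ lies between two positive multiples of $\operatorname{dist}(\cdot,Z)^2$.*

*Then $\Psi$ is injective on $\mathbb R^n$.*

**Proof:** Let $u$ be the Legendre function of $\psi$, and put $\rho(v)=\operatorname{dist}(v,E)$. By (i), the Lipschitz property and (3.3),
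$$
(3.8)\qquad L^{-1}\rho(\Psi(z))\le\operatorname{dist}(z,Z)\le\kappa\rho(\Psi(z)).
$$
So there are $c_1,c_2>0$ such that $c_1\rho(\Psi(z))^2\le G(z)\le c_2\rho(\Psi(z))^2$ for all $z$.

*Step 1: the extreme critical values.* Each fiber $\Psi^{-1}(v)$ is nonempty and closed. Let $v^E$ be the projection of $v$ on $E$. By (i) and (3.3), the fiber lies within distance $\kappa\rho(v)$ of the unique preimage of $v^E$. This preimage is a $\kappa$-Lipschitzian function of $v^E$. The fibers are therefore compact, and uniformly bounded for bounded $v$. Define
$$
u^+(v)=\max_{\Psi(z)=v}u(z),\qquad u^-(v)=\min_{\Psi(z)=v}u(z).
$$
By (3.5),
$$
(3.9)\qquad0\le u^+(v)-u^-(v)\le2L\kappa^2\rho(v)^2 .
$$

Let $z^+$ and $z^-$ be any points attaining $u^+(v)$ and $u^-(v)$. Lifting $v+h$ from them and using (3.5), we get, with $K=L\kappa^2/2$,
$$
(3.10)\qquad
\begin{aligned}
u^+(v+h)&\ge u^+(v)+\langle z^+,h\rangle-K|h|^2,\\
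u^-(v+h)&\le u^-(v)+\langle z^-,h\rangle+K|h|^2 .
\end{aligned}
$$
In particular, $u^+$ and $u^-$ are locally Lipschitzian.

Suppose $u^+=u^-$ everywhere. Then any two points of a fiber may serve as $z^+$ and $z^-$. Now (3.10) gives $\langle z^+-z^-,h\rangle\le2K|h|^2$ for all $h$, so the two points coincide and $\Psi$ is injective. We may therefore assume that $u^+>u^-$ somewhere, and seek a contradiction.

*Step 2: sliding.* Put $A=M^T+\beta I$. For $t\ge0$ define
$$
\omega_t(v)=u^+(v)-e^{-\beta t}u^-(e^{tA}v),
$$
and let
$$
\tau=\sup\{t\ge0:\ \omega_t(v)>0\text{ for some }v\}.
$$
By continuity, $\tau>0$. We show that $\tau$ is finite.

Fix $v$ and set
$$
v_\sigma=e^{\sigma A}v,\qquad \alpha^\pm(\sigma)=e^{-\beta\sigma}u^\pm(v_\sigma),\qquad \chi(\sigma)=e^{-\beta\sigma}\rho(v_\sigma)^2 .
$$
The functions $\alpha^\pm$ are locally Lipschitzian. Suppose $\alpha^+$ is differentiable at $\sigma$, and let $z$ attain $u^+(v_\sigma)$. Inequality (3.10) provides a smooth minorant of $\alpha^+$ which touches it at $\sigma$. Their derivatives agree there, so
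$$
(\alpha^+)'(\sigma)=e^{-\beta\sigma}\big[\langle z,A\Psi(z)\rangle-\beta u(z)\big]=e^{-\beta\sigma}G(z).
$$
The same argument applies to $\alpha^-$, with a majorant. Hence, for almost every $\sigma$,
$$
(3.11)\qquad c_1\chi(\sigma)\le(\alpha^\pm)'(\sigma)\le c_2\chi(\sigma).
$$

Let $\sigma_0$ minimize $\chi$ on $[0,t]$. Integrate (3.11) for $\alpha^+$ over $[0,\sigma_0]$ and for $\alpha^-$ over $[\sigma_0,t]$. With (3.9), this gives
$$
\omega_t(v)=\alpha^+(0)-\alpha^-(t)\le\alpha^+(\sigma_0)-\alpha^-(\sigma_0)-c_1t\chi(\sigma_0)\le(2L\kappa^2-c_1t)\chi(\sigma_0).
$$
Thus $\tau\le2L\kappa^2/c_1$.

By (ii), the mappings $e^{\pm\sigma M}$ preserve $Z$ and the mappings $e^{\pm\sigma A}$ preserve $E$. So there is $c_3\ge1$ such that, for $0\le\sigma\le\tau+1$ and all $z$ and $v$,
$$
(3.12)\qquad\operatorname{dist}(e^{\sigma M}z,Z)\ge c_3^{-1}\operatorname{dist}(z,Z),\qquad c_3^{-1}\rho(v)\le\rho(e^{\sigma A}v)\le c_3\rho(v).
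$$

*Step 3: $\omega_t$ is steep where it is positive.* Let $\tau/2\le t\le\tau$ and $\omega_t(v)>0$. Let $z$ attain $u^+(v)$, let $z'$ attain $u^-(e^{tA}v)$, and put $\zeta=e^{tM}z'$. For every vector $h$ we have $e^{-\beta t}\langle e^{tA}h,z'\rangle=\langle h,\zeta\rangle$. Consequently
$$
\omega_t(v)=\big[\psi(\zeta)-\psi(z)-\langle v,\zeta-z\rangle\big]-\big[\psi(\zeta)-e^{-\beta t}\psi(z')\big].
$$

Since $v=\Psi(z)$, the first bracket is at most $\frac L2|z-\zeta|^2$. Differentiating $e^{\beta\sigma}\psi(e^{\sigma M}z')$ in $\sigma$ shows that the second bracket equals
$$
\int_0^te^{\beta(\sigma-t)}G(e^{\sigma M}z')\,d\sigma .
$$
By (3.8) and (3.12), $\operatorname{dist}(e^{\sigma M}z',Z)\ge\rho(v)/(Lc_3^2)$ for $0\le\sigma\le t$. By (iii) and $t\ge\tau/2$, the integral is at least a fixed positive multiple of $\rho(v)^2$.

Because $\omega_t(v)>0$, we conclude that there is $\gamma>0$, independent of $t$ and $v$, with
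$$
(3.13)\qquad|z-\zeta|\ge\gamma\rho(v).
$$
Moreover, (3.10) gives
$$
(3.14)\qquad\omega_t(v+h)\ge\omega_t(v)+\langle z-\zeta,h\rangle-O(|h|^2).
$$

*Step 4: $\omega_t$ is large somewhere.* Put $\theta=\sqrt{\gamma/5}$. Let $\tau/2\le t\le\tau$, and suppose that $\omega_t(v^0)>0$ for some $v^0$. We claim that
$$
(3.15)\qquad\omega_t(v)>\theta^2\rho(v)^2\quad\text{for some }v .
$$

Suppose not. Since $\rho(v)\le\rho(v^0)+|v-v^0|$, the continuous function
$$
\sqrt{\max(\omega_t(v),0)}-2\theta|v-v^0|
$$
tends to $-\infty$ as $|v|\to\infty$. It has a positive maximum, at a point $v$ where $0<\omega_t(v)\le\theta^2\rho(v)^2$.

Take $z$ and $\zeta$ as in Step 3, and move $v$ at unit speed in the direction of $z-\zeta$. By (3.13) and (3.14), $\sqrt{\omega_t}$ increases at a rate of at least
$$
\frac{\gamma\rho(v)}{2\theta\rho(v)}=\frac{5\theta}2>2\theta .
$$
This contradicts maximality and proves (3.15).

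*Step 5: conclusion.* By (3.11) and (3.12), there is $c_4>0$ such that
$$
\omega_{t+\eta}(v)\ge\omega_t(v)-c_4\eta\rho(v)^2
$$
for all $v$, all $t\in[0,\tau]$ and all $\eta\in[0,1]$. Take $\eta=\min(1,\theta^2/c_4)$.

By the definition of $\tau$, there is $t\in[\tau/2,\tau]$ with $t+\eta>\tau$ for which $\omega_t$ is positive somewhere. At a point $v$ given by (3.15) we then have $\omega_{t+\eta}(v)>0$. This contradicts the definition of $\tau$, and Theorem 3.7 is proved. ∎

**Proof of Theorem 2.1:** Define $\varphi$ by (3.2) with $z_0=\bar z$, noting that $D\ell_r(\bar z)=0$. Let $\psi$ be a tangent function and $\Psi=D\psi$. Passing to the limit in (A.3)(i), we obtain
$$
\langle Mz,\Psi(z)\rangle+\beta\psi(z)\ge0\quad\text{for all }z .
$$
If $\beta\ne0$, then (A.3)(ii) and (3.4) also give $|z|\le\kappa|\Psi(z)|$ for all $z$.

We make the inequality strict by a perturbation. The matrix $H=M+\frac\beta2I$ is hyperbolic. For such a matrix there is a real symmetric $Q$ with $H^TQ+QH$ positive definite (Ostrowski and Schneider [1962]). For $\varepsilon>0$ with $\varepsilon\kappa\|Q\|\le\frac12$, put
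$$
\psi_\varepsilon(z)=\psi(z)+\tfrac\varepsilon2\langle Qz,z\rangle,\qquad\Psi_\varepsilon=\Psi+\varepsilon Q .
$$

We have $\psi_\varepsilon\in\mathcal G(L+\varepsilon\|Q\|,2\kappa)$, by the usual Lyusternik–Graves iteration. Given $z^0$ and $v$, let $z^{i+1}$ be a lift for $\Psi$ of $v-\varepsilon Qz^i$ from $z^i$. The first step has length at most $\kappa|v-\Psi_\varepsilon(z^0)|$, and each later step is at most half the preceding one. The limit is the required lift for $\Psi_\varepsilon$.

The function $G$ of Theorem 3.7, formed with $\psi_\varepsilon$, is at least $\varepsilon\langle Hz,Qz\rangle$. It therefore lies between two positive multiples of $|z|^2$. Furthermore, $\Psi_\varepsilon^{-1}(0)=\{0\}$:

- if $\beta=0$, then $\Psi_\varepsilon(z)=0$ implies $G(z)=0$;
- if $\beta\ne0$, then $|\Psi_\varepsilon(z)|\ge|z|/(2\kappa)$.

Theorem 3.7 with $Z=E=\{0\}$ shows that $\Psi_\varepsilon$ is injective. By the lifting property,
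$$
|z-z'|\le2\kappa|\Psi_\varepsilon(z)-\Psi_\varepsilon(z')|\quad\text{for all }z,z'.
$$
Letting $\varepsilon\to0$, we see that $\Psi$ is injective. By Lemma 3.6, $F$ is injective near $0$. Hence $\bar z$ is strongly regular. ∎

**Proof of Theorem 2.2:** Put $\Phi=D\ell_1$. By Lemma 3.1, it suffices to prove the statement for $\Phi^{-1}$ and an arbitrary $C^1$ hypersurface $\Sigma$.

Let $T$ be the set of points $z\in\Phi^{-1}(\Sigma)$ which are isolated in their fiber and at which $\Phi^{-1}$ has the Aubin property but is not strongly regular. We must show that $\Phi(T)$ is a null subset of $\Sigma$. By (3.4), each $z\in T$ admits an integer $j$ such that
$$
(3.16)\qquad|z'-z|\le j\,|\Phi(z')-\Phi(z)|\quad\text{whenever }|z'-z|<1/j .
$$
So $T$ is a countable union of sets $T'$, each of diameter less than $1/j$, where (3.16) holds with the same $j$ at every point of $T'$.

Suppose that one of the sets $Y=\Phi(T')$ is not null. By (3.16), the restriction of $\Phi$ to $T'$ has a Lipschitzian inverse $\xi:Y\to T'$. Extend $\xi$ to a Lipschitzian mapping on $\mathbb R^n$. By the theorems of Rademacher and Lebesgue, there is a point $v^0\in Y$ at which the restriction of $\xi$ to $\Sigma$ is differentiable and the closure of $Y$ has density one in $\Sigma$.

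After the normalization (3.2) at $z_0=\xi(v^0)$, we may assume that $v^0=0$, $\xi(0)=0$ and $\Phi=F$. Let $E$ be the tangent hyperplane of $\Sigma$ at $0$, and let $B:E\to\mathbb R^n$ be the derivative of $\xi$ along $\Sigma$. Let $\psi$ be a tangent function, obtained from a sequence $\delta_i$, and put $\Psi=D\psi$.

Take $v\in E$. By the density property there are $v_i\in Y$ with $v_i/\delta_i\to v$. Then $\xi(v_i)/\delta_i\to Bv$, so $\Psi(Bv)=v$. For any $z$, apply (3.16) to the points $\xi(v_i)$ and $\delta_iz$. In the limit,
$$
|z-Bv|\le j\,|\Psi(z)-v| .
$$
Thus $\Psi^{-1}(v)=\{Bv\}$ for every $v\in E$. It follows that $Z=B(E)$ is a hyperplane and that condition (i) of Theorem 3.7 holds.

Let $e$ and $\nu$ be unit normals to $E$ and $Z$. The continuous function $\langle e,\Psi(z)\rangle$ vanishes exactly on $Z$. It takes both signs, because $\Psi$ is onto. We may therefore orient $\nu$ so that this function has the sign of $\langle\nu,z\rangle$.

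Take $M=e\nu^T$ and $\beta=0$. Then $MZ=M^TE=\{0\}$ and
$$
G(z)=\langle\nu,z\rangle\langle e,\Psi(z)\rangle .
$$
Inequality (3.8), which uses only condition (i), gives
$$
\kappa^{-1}\langle\nu,z\rangle^2\le G(z)\le L\langle\nu,z\rangle^2 .
$$
So Theorem 3.7 applies, and $\Psi$ is injective. By Lemma 3.6, $z_0$ is strongly regular. This contradicts $z_0\in T$. ∎

**Proof of Corollary 2.3:** Take $M=\operatorname{diag}(P,-I)$ and $\beta=0$. For $z=(x,y)$ near $\bar z$, write $D\ell_r(z)=(a,-b)$ and $\lambda=y-rb$. By Lemma 3.1, $(x,\lambda)\in S(a,b)$, and
$$
\langle M(z-\bar z),D\ell_r(z)\rangle=\langle P(x-\bar x),a\rangle+\langle\lambda-\bar\lambda,b\rangle+r|b|^2 .
$$
Hence (A.3) holds, and Theorem 2.1 applies. ∎

**Proof of Corollary 2.4:** The multipliers of $\bar x$ form a convex set. By isolation, this set is $\{\bar\lambda\}$. In particular,
$$
(3.17)\qquad\nu\in N(C,g(\bar x))\ \text{ and }\ Dg(\bar x)^T\nu=0\quad\Longrightarrow\quad\nu=0,
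$$
since $\bar\lambda+\nu$ is a multiplier for every such $\nu$. We deduce:

(3.18) If $(x_j,\lambda_j)\in S(p_j)$, $p_j\to0$ and $x_j\to\bar x$, then $\lambda_j\to\bar\lambda$.

Indeed, the graph of $N(C,\cdot)$ is closed. An unbounded sequence $\lambda_j$, once normalized, would contradict (3.17). And every cluster point of $\lambda_j$ is a multiplier of $\bar x$.

Completing the square in (1.3) gives
$$
(3.19)\qquad\ell_r(x,y)=\min\Big\{f(x)-\langle y,b\rangle+\frac r2|b|^2:\ g(x)+b\in C\Big\},
$$
where the minimum is attained at $b=-D_y\ell_r(x,y)$. Let $O\subset U$ be a closed ball centered at $\bar x$ on which $\bar x$ solves (1.1) for $p=0$. We claim that, for some $r$,
$$
(3.20)\qquad\ell_r(x,\bar\lambda)+|x-\bar x|^4\ge f(\bar x)\quad\text{for all }x\in O .
$$

Suppose not. For each positive integer $j$, let $x_j$ minimize the left side on $O$ with $r=j$, and put $b_j=-D_y\ell_j(x_j,\bar\lambda)$. Then
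$$
(3.21)\qquad f(x_j)-\langle\bar\lambda,b_j\rangle+\frac j2|b_j|^2+|x_j-\bar x|^4<f(\bar x).
$$
Hence $b_j\to0$. Every cluster point $x$ of $x_j$ is feasible and satisfies $f(x)+|x-\bar x|^4\le f(\bar x)$. So $x_j\to\bar x$.

For large $j$, the point $x_j$ is interior to $O$. Lemma 3.1 then gives
$$
(x_j,\bar\lambda-jb_j)\in S(a_j,b_j),\qquad a_j=-4|x_j-\bar x|^2(x_j-\bar x).
$$
By (3.18), these solutions tend to $\bar z$. By (A.2) and isolation, there is a constant $\kappa'$ such that, for large $j$,
$$
|x_j-\bar x|+j|b_j|\le\kappa'\big(4|x_j-\bar x|^3+|b_j|\big).
$$
This forces $x_j=\bar x$ and $b_j=0$ for large $j$, contrary to (3.21). So (3.20) holds.

By (3.19), $\ell_r$ is concave in $y$, and $\ell_r(\bar z)=f(\bar x)$. Therefore
$$
\ell_r(x,y)-\langle y-\bar\lambda,D_y\ell_r(x,y)\rangle\ge\ell_r(x,\bar\lambda)\ge\ell_r(\bar z)-|x-\bar x|^4 .
$$
This is (A.3)(i) with $M=\operatorname{diag}(0,-I)$ and $\beta=1$. The matrix $M+\frac12I$ is hyperbolic, so Theorem 2.1 gives strong regularity.

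It remains to identify the local minimizers. The qualification condition (3.17) persists at feasible points near $\bar x$ for small $p$. Local minimizers there consequently have multipliers (Rockafellar and Wets [1998], Corollary 6.15). By (3.18) and strong regularity, there is a smaller closed ball $O'$ around $\bar x$ in which, for small $p$, no point other than $x(p)$ is a local minimizer.

In particular, $\bar x$ is the only solution of (1.1) on $O'$ for $p=0$. For small $p$ the point $x(p)$ is feasible, and it tends to $\bar x$ as $p\to0$. The solutions of (1.1) on $O'$ therefore exist and tend to $\bar x$. They are then interior to $O'$, so they are local minimizers and equal $x(p)$. ∎
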